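# Private Robust Classification and the Gaussian Width of Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples are needed to learn, under differential privacy, a classifier that is correct on the entire manifold of perturbations of a new example. Without privacy, $O(1/\kappa^2)$ examples suffice at margin $\kappa$, whatever the shape of the manifolds. We show that with $(\varepsilon,\delta)$-privacy the number required for constant error is
$$\Theta\!\left(\frac{1+\min\{g\sqrt{\ln(1/\delta)},\,g^2\}}{\varepsilon\kappa^2}\right),$$
where $g$ is the Gaussian width of one manifold. This holds for every connected shape in sufficiently high dimension, with $\delta$ inverse-polynomially small, and the lower bound allows arbitrary nonlinear classifiers. For Euclidean balls it closes the gap for improper learners left by Ghazi, Kumar, Manurangsi and Nguyen (2021). The same argument shows that privacy can exponentially increase the number of calls that a robust learner makes to an attack oracle.

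## 1 Introduction

A classifier is often required to give the right label to every version of an object, whether the versions arise from changes in pose or from an adversary. Each example is then a manifold in a feature space $\mathbb R^N$ [1,2]. If the manifolds are linearly separable with margin $\kappa$, this requirement has no statistical cost. A perceptron that updates on one point of each misclassified manifold makes at most $1/\kappa^2$ updates, so $O(1/\kappa^2)$ examples suffice. Differential privacy [3] is also inexpensive on its own, since points with margin $\kappa$ can be learned privately from $\tilde O(1/(\varepsilon\kappa^2))$ examples [4].

Ghazi, Kumar, Manurangsi and Nguyen [5] asked whether the two requirements are harder to meet together. They considered points of margin $\gamma$ surrounded by balls of radius $0.9\gamma$. For constant $\varepsilon$ and $N\ge1/\gamma^2$, they showed that pure privacy needs $\Theta(N)$ examples. For approximate privacy, they gave an upper bound of $\tilde O(\sqrt N/\gamma)$ and a nearly matching lower bound for *proper* learners, which output a halfspace. That proof uses the weight vector as an estimate of a mean, and a general classifier has no weight vector. For unrestricted learners their lower bound is $\Omega(1/\gamma^2)$, which leaves open whether the dimension matters at all. Recent sharp results on robust learning [6,7] and on private learning [8] treat the two requirements separately and do not decide this question.

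We show that nonlinear classifiers do not help, and we determine the cost of privacy for every connected shape. At constant error, the bounds match up to constant factors in the shape, the margin and both privacy parameters. For the balls of [5] the answer is
$$\Theta\!\left(\frac1\varepsilon\min\left\{\frac{\sqrt{N\ln(1/\delta)}}{\gamma},\,N\right\}\right).$$
The shape enters only through its Gaussian width. This quantity also appears in the capacity of perceptrons for random manifolds [1]. The width of a different set, the set of admissible weights, appears in upper bounds for private optimization [9].

Our main algorithm combines the soft margin program and cutting-plane solver of Chung, Cohen, Sompolinsky and Lee [2] with output perturbation [10,11]. The lower bound has two new steps. A reflection coupling, familiar from diffusions [12], turns any robust classifier into a Lipschitz function. We then extend the fingerprinting method [13,14,15] from vectors to Lipschitz functions, using classical Gaussian interpolation [16]. The hard data follow a Gaussian model like that of [17]. The dependence on the privacy and accuracy parameters comes from the repetition and padding devices of [18,19].

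We begin with the model and the algorithms, and then prove the lower bound. Afterwards we apply the results to balls, to ellipsoids and polytopes, and to perturbations known only through an attack oracle. We end with some remaining questions.

## 2 Private Learning of Manifolds

### 2.1 The Classification Problem

A *shape* is a compact connected set $K\subset\mathbb R^N$ with $0\in K$ and radius $R=\max_{u\in K}\|u\|\le1/2$. Its Gaussian width is
$$g=\mathbb E\max_{u\in K}\langle Z,u\rangle,\qquad Z\sim\mathcal N(0,I).$$
An example is a manifold $M=c+QK$ inside the unit ball, with $Q$ orthogonal, together with a label $y=\pm1$. The center $c$ and the orientation $Q$ may vary between examples, and the learner sees both.

A distribution of examples has *margin* $\kappa$ if there is a unit vector $w^\star$ such that, almost surely, $y\langle w^\star,x\rangle\ge\kappa$ for all $x\in M$. The error of a classifier $f:\mathbb R^N\to\{\pm1\}$ is
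$$\operatorname{err}(f)=\Pr[\,f(x)\ne y\text{ for some }x\in M\,].$$

A learner maps $P$ examples to an arbitrary classifier. It is *accurate* if, on independent examples from any distribution of margin $\kappa$, it attains error at most $\alpha$ with probability at least $9/10$. It is *$(\varepsilon,\delta)$-private* if its output laws on any two samples that differ in one example satisfy $\Pr[E]\le e^\varepsilon\Pr'[E]+\delta$ for all events $E$. We write $P^\star$ for the least sample size of an accurate private learner.

Throughout, $0<\varepsilon<1$, $0<\alpha\le1/160$ and $0<\kappa\le1/24$. As usual, all events considered are assumed measurable. We use the following standard facts.

- **Gaussian concentration** [20]. If $h$ is 1-Lipschitz, then $\operatorname{Var}h(Z)\le1$ and $\Pr[h(Z)\ge\mathbb Eh(Z)+t]\le e^{-t^2/2}$ for $t\ge0$.
- **Group privacy** [21]. On samples that differ in $J$ examples, a private learner satisfies $\Pr[E]\le e^{J\varepsilon}\Pr'[E]+Je^{(J-1)\varepsilon}\delta$.
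- **Gaussian mechanism** [21]. Suppose a vector moves by at most $\Delta$ when one example is replaced. For $0<\delta\le1/2$, adding $sZ$ with $s\ge2\Delta\sqrt{\ln(1/\delta)}/\varepsilon$ makes it $(\varepsilon,\delta)$-private.

### 2.2 The Noisy Slack Algorithm

Following [2], we assign one slack to each training manifold and minimize
$$F(w)=\frac12\|w\|^2+C\sum_{p=1}^P\xi_p(w),\qquad \xi_p(w)=\max\Big\{0,\ \max_{x\in M_p}\big(1-y_p\langle w,x\rangle\big)\Big\}.$$
Given finite working sets $T_p\subseteq M_p$, define $\xi^T_p$ and $F_T$ in the same way, with $T_p$ in place of $M_p$. An empty working set has slack zero. All slacks are 1-Lipschitz, and all objectives are 1-strongly convex. The parameters are
$$\beta=\frac{\alpha}{100},\qquad G=g+\sqrt{2\ln(1/\beta)},\qquad C=\frac{\varepsilon}{16G\sqrt{\ln(1/\delta)}},\qquad\tau=\frac C{2P}.$$

> **Algorithm 1: the noisy slack algorithm.**
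>
> Input: labeled manifolds $(M_p,y_p)$, $p=1,\dots,P$.
>
> 1. Start with empty working sets.
> 2. Compute the minimizer $w_T$ of $F_T$.
> 3. Search for an index $p$ and a point $x\in M_p$ with $1-y_p\langle w_T,x\rangle>\xi_p^T(w_T)+\tau$.
> 4. If one is found, add $x$ to $T_p$ and return to step 2.
> 5. Otherwise, release the halfspace with weight vector $w_T+Z/(2G)$.

The manifolds are accessed only through the separation oracle in step 3, which may return any violating point.

### 2.3 Privacy and Generalization

We first bound the number of iterations and the influence of one example. The iteration bound is a version of the convergence result of [2], and we include a short proof for the present program.

**Lemma 1.** *Algorithm 1 adds at most $128P^3/C$ points. Its final vector satisfies $F(w_T)\le\min F+C^2/2$, and moves by at most $4C$ when one example is replaced.*

*Proof.* Suppose that adding a point to $T_p$ moves the minimizer by a distance $t$. At the new minimizer, the new slack function of $M_p$ exceeds the old one by at least $(\tau-2t)_+$. By strong convexity, the optimal value therefore rises by at least
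$$t^2/2+C(\tau-2t)_+\ \ge\ \min\{\tau^2/32,\ C\tau/2\}=\tau^2/32 .$$
The optimal values lie in $[0,PC]$, which gives the iteration bound.

At termination, $F(w_T)\le F_T(w_T)+PC\tau\le\min F+C^2/2$. Hence $w_T$ is within distance $C$ of the exact minimizer.

Replacing an example changes $F$ by a $2C$-Lipschitz function. If the exact minimizer moves by $t$, adding the two strong convexity inequalities gives $t^2\le2Ct$. The final vector thus moves by at most $C+2C+C$. ∎

The Gaussian width measures the effect of the noise on a whole manifold.

**Lemma 2.** *For every example $(M,y)$, with probability at least $1-\beta$ we have $y\langle Z,x\rangle>-G$ for all $x\in M$.*

*Proof.* The function $\max_{x\in M}\langle -yZ,x\rangle$ is 1-Lipschitz in $Z$ and has mean $g$. Apply Gaussian concentration. ∎

**Theorem 3.** *If $0\le\delta\le\alpha/25$, then*
$$P^\star\le\left\lceil\frac{3200\,G\min\{\sqrt{\ln(1/\delta)},\,G\}}{\alpha\varepsilon\kappa^2}\right\rceil,$$
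*and this is attained by a learner that outputs a halfspace.*

*Proof.* It suffices to give a private learner with expected training error at most $2\beta$. Indeed, substituting the test example for a random training example and applying privacy gives
$$\mathbb E\operatorname{err}(f)\le e^\varepsilon\cdot2\beta+\delta\le\alpha/10 .$$
Markov's inequality then gives accuracy.

For $\delta>0$, Algorithm 1 is private by Lemma 1 and the Gaussian mechanism. Since $F(w^\star/\kappa)=1/(2\kappa^2)$, the number of manifolds with $\xi_p(w_T)>1/2$ is at most
$$\frac{2F(w_T)}C\le\frac1{C\kappa^2}+C\le\frac2{C\kappa^2}.$$
By Lemma 2, each remaining manifold is misclassified with probability at most $\beta$. So $P\ge2/(\beta C\kappa^2)$ suffices, which is the first bound.

For the second bound, let $k(w)$ count the training manifolds misclassified by $w$. Sample $w$ with density proportional to $e^{-\varepsilon k(w)/2}$ relative to $\mathcal N(0,I)$. This exponential mechanism is $(\varepsilon,0)$-private [22]. By the Gibbs variational principle, its law minimizes
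$$\mathbb E\,k(w)+\frac2\varepsilon\,\mathrm{KL}\big(\,\cdot\,\|\,\mathcal N(0,I)\big).$$
As in PAC-Bayesian margin bounds [23], compare it with $\mathcal N(Gw^\star/\kappa,I)$. This law has divergence $G^2/(2\kappa^2)$, and has $\mathbb Ek(w)\le\beta P$ by Lemma 2. The mechanism therefore satisfies $\mathbb Ek(w)\le\beta P+G^2/(\varepsilon\kappa^2)$, and $P\ge G^2/(\beta\varepsilon\kappa^2)$ suffices. ∎

## 3 Lower Bounds for Arbitrary Classifiers

We now allow the learner to output any function. Let
$$\omega=\max_{u\in K}\langle\theta,u\rangle,\qquad\theta\text{ uniform on the unit sphere}.$$
This has the law of the extent of a randomly oriented copy of $K$ in any fixed direction.

### 3.1 From Classifiers to Lipschitz Functions

Let $Q$ be uniform on the orthogonal group. The two *cores* of a classifier $f$ are the disjoint sets
$$A_y=\Big\{c\in\mathbb R^N:\ \Pr_Q[\,f=y\text{ on all of }c+QK\,]\ge3/4\Big\},\qquad y=\pm1 .$$
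We call a center $c$ *settled* if $c\in A_+$ and $-c\in A_-$. The next lemma shows that the cores are far apart, however irregular $f$ may be.

**Lemma 4.** *Let $g\ge4$. Every classifier $f$ determines an odd function $\varphi_f:\mathbb R^N\to[-1,1]$ that is $(4\sqrt N/g)$-Lipschitz and equals 1 at every settled center.*

*Proof.* Put $\rho=g/(4\sqrt N)$ and write $\theta=Z/\|Z\|$. By Chebyshev's inequality, $\max_{u\in K}\langle Z,u\rangle<g/2$ has probability at most $4R^2/g^2\le1/16$. By Markov's inequality, $\|Z\|>2\sqrt N$ has probability at most $1/4$. Thus $\Pr[\omega\ge\rho]>1/2$.

Suppose $c\in A_+$ and $c'\in A_-$ satisfy $\|c'-c\|<2\rho$. Let $e$ be the unit vector from $c$ towards $c'$, and let $H=I-2ee^\top$. The matrix $HQ$ is also uniform. Consider three events:

- $f=+1$ on $c+QK$;
- $f=-1$ on $c'+HQK$;
- $\max_{u\in K}\langle e,Qu\rangle\ge\rho$.

Their failure probabilities sum to less than one, so some $Q$ satisfies all three. Since $K$ is connected and contains $0$, there is a point $u\in K$ with $\langle e,Qu\rangle=\|c'-c\|/2$. For this point,
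$$c'+HQu=c'+Qu-(c'-c)=c+Qu .$$
It would receive both labels, a contradiction.

The cores are therefore at distance at least $2\rho$. The function $b(c)=(1-\operatorname{dist}(c,A_+)/(2\rho))_+$ equals 1 on $A_+$ and 0 on $A_-$, where we take $b=0$ if $A_+$ is empty. Set $\varphi_f(c)=b(c)-b(-c)$. ∎

### 3.2 Fingerprinting for Lipschitz Functions

Draw independent vectors $\mu\sim\mathcal N(0,\sigma^2I_d)$ and $z_1,\dots,z_m\sim\mathcal N(0,I_d)$, and put
$$x_i=\mu+z_i.\tag{1}$$
We show that an odd Lipschitz function chosen privately from these points cannot be large on them. A nonlinear function has a different gradient at each location. We handle this by following a path from an independent copy of $\mu$ to $\mu$ itself, and applying privacy to each gradient along the path.

**Lemma 5.** *Consider a randomized map from $(x_1,\dots,x_m)$ to odd $\lambda$-Lipschitz functions $\varphi:\mathbb R^d\to[-1,1]$. Suppose its output laws satisfy $\Pr[E]\le e^{L_i}\Pr'[E]+\eta_i$, with $L_i,\eta_i\ge0$, whenever only $x_i$ is changed. Then, under (1),*
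$$\mathbb E\,\varphi(x_i)\le\lambda\Big(B_i+\sigma^2\sum_{j=1}^mB_j\Big),\qquad B_i=\sqrt{2L_i}+2+2\eta_i\sqrt d .$$

*Proof.* Let $\mu'$ be an independent copy of $\mu$.

**One point.** Let $Y=h_{\varphi,\mu,\mu'}(z_i)$, where each function $h_{\varphi,\mu,\mu'}$ is 1-Lipschitz and has standard Gaussian mean zero. We claim that
$$\mathbb EY\le B_i.\tag{2}$$

Condition on $\mu,\mu'$, all the $z_j$, and a fresh copy $z_i'$ of $z_i$. Then $\{Y>t\}$ is a fixed event about $\varphi$. Compare its probability with that in a run where $x_i$ is replaced by $\mu+z_i'$. In that run, $(\varphi,\mu,\mu')$ is independent of $z_i$. Averaging and using Gaussian concentration gives
$$\Pr[Y>t]\le\min\{1,e^{L_i-t^2/2}\}+\eta_i .$$
The first term integrates over $t\ge0$ to at most $\sqrt{2L_i}+\sqrt{\pi/2}$.

The Lipschitz and mean zero conditions also give $Y\le\|z_i\|+\sqrt d$. Since $\operatorname{Var}\|z_i\|\le1$,
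$$\mathbb E(Y-2\sqrt d)_+\le\mathbb E(\|z_i\|-\mathbb E\|z_i\|)_+\le1/2 .$$
Integrating the tail bound over $[0,2\sqrt d]$ and adding this remainder proves (2).

**Smoothing.** Let $\psi(a)=\mathbb E_z\varphi(a+z)$ with $z\sim\mathcal N(0,I_d)$. This function is odd and $\lambda$-Lipschitz, and its derivatives of each order are bounded uniformly in $\varphi$. Applying (2) to $(\varphi(\mu+z_i)-\psi(\mu))/\lambda$ gives
$$\mathbb E\varphi(x_i)\le\mathbb E\psi(\mu)+\lambda B_i.\tag{3}$$

**Interpolation.** For $0\le t\le1$, let $\mu_t=t\mu+\sqrt{1-t^2}\,\mu'$ and $V=\nabla\psi(\mu_t)$. The vector $\mu'$ is symmetric and independent of the odd function $\psi$, so $\mathbb E\psi(\mu_0)=0$.

Given the points $x_j$ and the output $\varphi$, the pair $(\mu,\mu')$ has density proportional to
$$\exp\Big(-\frac{\|\mu\|^2+\|\mu'\|^2}{2\sigma^2}-\frac12\sum_j\|x_j-\mu\|^2\Big).$$
Under this conditioning $\psi$ is fixed. Integrate by parts in $\mu$ and in $\mu'$, and then remove the conditioning. Writing $\Delta$ for the Laplacian, we obtain
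$$\mathbb E\Big\langle V,\ \frac\mu{\sigma^2}-\sum_jz_j\Big\rangle=t\,\mathbb E\Delta\psi(\mu_t),\qquad \mathbb E\Big\langle V,\ \frac{\mu'}{\sigma^2}\Big\rangle=\sqrt{1-t^2}\;\mathbb E\Delta\psi(\mu_t).$$
For $t<1$, the Laplacians cancel in the derivative along the path:
$$\frac{d}{dt}\mathbb E\psi(\mu_t)=\mathbb E\Big\langle V,\ \mu-\frac{t\,\mu'}{\sqrt{1-t^2}}\Big\rangle=\sigma^2\sum_j\mathbb E\langle V,z_j\rangle .$$
The vector $V$ depends only on $(\varphi,\mu,\mu')$ and has norm at most $\lambda$. Hence (2) gives $\mathbb E\langle V,z_j\rangle\le\lambda B_j$. Integrating over $t$ yields $\mathbb E\psi(\mu)\le\lambda\sigma^2\sum_jB_j$, and (3) completes the proof. ∎

In our applications, each $x_i$ generates a random number of training examples.

**Corollary 6.** *Assign each of $P$ examples independently to at most one of $m$ groups, with probability $\nu$ for each group. Suppose that an example in group $i$ depends on (1) only through $x_i$, and that unassigned examples do not depend on (1). Let an $(\varepsilon,\delta)$-private algorithm map these examples to an odd $\lambda$-Lipschitz function $\varphi:\mathbb R^d\to[-1,1]$. Then, with $\Lambda=\varepsilon P\nu$,*
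$$\frac1m\sum_i\mathbb E\varphi(x_i)\le\lambda(1+m\sigma^2)\Big(\sqrt{2\Lambda}+2+2\delta P\nu\,e^{2\Lambda}\sqrt d\Big).$$

*Proof.* Condition on the assignment, and let $J_i$ be the size of group $i$. By group privacy, Lemma 5 applies with $L_i=\varepsilon J_i$ and $\eta_i=J_ie^{(J_i-1)\varepsilon}\delta$. Since $J_i$ is binomial, $\mathbb E\sqrt{2L_i}\le\sqrt{2\Lambda}$ and
$$\mathbb E\eta_i=\delta P\nu\,\big(1+\nu(e^\varepsilon-1)\big)^{P-1}\le\delta P\nu\,e^{2\Lambda}.$$
Now average over the assignment. ∎

### 3.3 Optimality of the Algorithms

The ambient space must be large enough for randomly oriented manifolds to keep a margin. For the rest of this section we assume
$$N\ge1/\kappa^2,\qquad\zeta:=\Pr[\omega>\kappa]\le\alpha\varepsilon/N.\tag{4}$$
The second condition always holds if $R\le\kappa$. By concentration on the sphere [20], it also holds once $\kappa\sqrt N$ exceeds a sufficiently large constant times $g+R\sqrt{\ln(N/(\alpha\varepsilon))}$. Thus every fixed shape satisfies (4) in all sufficiently high dimensions. Condition (4) implies
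$$g=\mathbb E\|Z\|\cdot\mathbb E\omega\le\sqrt N(\kappa+\zeta)\le2\kappa\sqrt N.\tag{5}$$

Fix a unit vector $e_0$ and centers $c_1,\dots,c_m\in e_0^\perp$ of norm at most $1/2$. Put $\nu=160\alpha/m$, and define a distribution $\mathcal D$ as follows, with a fresh uniform $Q$ for every example.

- For each $i$, with probability $\nu$, choose $y$ uniformly and return $(yc_i+QK,\ y)$.
- With the remaining probability, return $(e_0/2+QK,\ +1)$.

We call the centers *separable* if some unit vector $v\perp e_0$ has $\langle v,c_i\rangle\ge3\kappa$ for all $i$.

**Lemma 7.** *Suppose the centers are separable, and run an accurate learner on $P\le N/(160\alpha\varepsilon)$ examples from $\mathcal D$. Then a uniformly chosen center $c_i$ is settled with probability at least $4/5$.*

*Proof.* Take $w^\star=(v+e_0)/\sqrt2$. The center of every example has margin at least $2\kappa$. Its whole manifold therefore has margin at least $\kappa$, except with probability at most $\zeta$. Conditioning on this event gives a distribution of margin $\kappa$ within total variation $\zeta$ of $\mathcal D$.

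Since $P\zeta\le1/160$, the learner has error at most $\alpha+\zeta\le2\alpha$ on $\mathcal D$ with probability at least $9/10-1/160$. Each unsettled center contributes at least $\nu/8=20\alpha/m$ to the error. On this event, at most $m/10$ centers are unsettled. Finally, $(9/10-1/160)\cdot9/10\ge4/5$. ∎

We first recover the cost that is present even for single points. The argument is standard; compare [5, Theorem 3].

**Lemma 8.** *Every accurate private learner has $P(\varepsilon+\delta)\ge10^{-5}/(\alpha\kappa^2)$.*

*Proof.* If $P>N/(160\alpha\varepsilon)$, the claim follows from (4). Otherwise let $m=\lfloor1/(36\kappa^2)\rfloor$ and $c_i=s_ie_i/2$, where the $e_i\in e_0^\perp$ are orthonormal and the $s_i$ are independent uniform signs. These centers are separable, with $v=\sum_is_ie_i/\sqrt m$.

The odd function $\varphi(c)=\mathbf 1[c\in A_+]-\mathbf 1[-c\in A_+]$ equals 1 at settled centers. By Lemma 7, some $i$ has $\mathbb E[s_i\varphi(e_i/2)]\ge3/5$. This expectation is at most the total variation between the output laws for $s_i=1$ and $s_i=-1$.

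Flipping $s_i$ changes $P\nu$ examples on average. Each change moves the output law by at most $\varepsilon+\delta$ in total variation. Thus $P\nu(\varepsilon+\delta)\ge3/5$, and the claim follows from $m\ge1/(72\kappa^2)$. ∎

We now obtain the dependence on the shape.

**Theorem 9.** *Let $1\le\ell\le g^2/1024$. Suppose an accurate $(\varepsilon,\delta)$-private learner uses $P$ examples, and that*
$$P\delta e^{2\ell}\le\frac{10^{-5}g}{\kappa^2\sqrt N}.\tag{6}$$
*Then*
$$P\ge\frac{10^{-7}g\sqrt\ell}{\alpha\varepsilon\kappa^2}.$$

*Proof.* Set $\sigma=24\kappa\le1$ and $m=\lfloor g/(32\sigma^2\sqrt\ell)\rfloor$. The quantity being rounded is at least 1, so
$$m\sigma^2\ge\frac g{64\sqrt\ell}\ge\frac12.\tag{7}$$
By (5), we also have $m\le m\ell\le g^2/(1024\sigma^2)\le N/4$.

In view of (7), it suffices to rule out $P\le m\ell/(160\alpha\varepsilon)$. Assume this inequality. Then $\Lambda=\varepsilon P\nu\le\ell$, and the sample size condition of Lemma 7 holds.

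Draw $x_1,\dots,x_m$ from (1) in the space $e_0^\perp$, of dimension $d=N-1$. Let
$$c_i=\Pi\big(x_i/(4\sqrt N)\big),$$
where $\Pi$ is the projection onto the ball of radius $1/2$. The examples from $\mathcal D$ are then valid inputs for every value of the $x_i$.

**The centers are separable with probability at least $0.99$.** Let $\mu_\perp$ be the component of $\mu$ orthogonal to all the $z_i$. Then
$$\|x_i\|^2\sim(1+\sigma^2)\chi^2_d,\qquad\|\mu_\perp\|^2\sim\sigma^2\chi^2_{d-m}.$$
Here $N\ge576$ and $d-m\ge N/2$. We use the Chernoff bounds $\Pr[\chi_k^2>2k]\le e^{-0.15k}$ and $\Pr[\chi^2_k<k/2]\le e^{-0.09k}$. With probability at least $0.99$, they give $\|x_i\|\le2\sqrt N$ for all $i$, and $\|\mu_\perp\|\ge\sigma\sqrt N/2$. On this event the projections have no effect, and $v=\mu_\perp/\|\mu_\perp\|$ satisfies
$$\langle v,c_i\rangle=\frac{\|\mu_\perp\|}{4\sqrt N}\ge\frac\sigma8=3\kappa .$$

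**Accuracy makes a Lipschitz function large.** Run the learner on $\mathcal D$ to obtain $f$, and put $\varphi(x)=\varphi_f(\Pi(x/(4\sqrt N)))$. By Lemma 4, this function is odd and $(1/g)$-Lipschitz. By Lemma 7, a random center is settled with probability at least $0.99\cdot4/5>3/4$. Hence
$$\frac1m\sum_i\mathbb E\varphi(x_i)\ge\frac12 .$$

**Privacy keeps it small.** The function $\varphi$ depends only on $f$, so it is a private output. Corollary 6 gives
$$\frac g2\le(1+m\sigma^2)\cdot4\sqrt\ell+(1+m\sigma^2)\cdot2\delta P\nu\,e^{2\ell}\sqrt N .$$
The first term is at most $g/8+g/8$. For the second, we use $1+m\sigma^2\le3m\sigma^2$ from (7), and $m\nu\le1$. It is then at most $6\sigma^2P\delta e^{2\ell}\sqrt N$, which is less than $g/4$ by (6). This is a contradiction. ∎

Combining the bounds gives the sample complexity for every shape.

**Corollary 10.** *Assume (4) and $0\le\delta\le(\alpha\varepsilon/N)^2$. There are absolute constants $a,a'>0$ such that*
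$$a\,\frac{1+g\min\{\sqrt{\ln(1/\delta)},\,g\}}{\alpha\varepsilon\kappa^2}\ \le\ P^\star\ \le\ a'\,\frac{G\min\{\sqrt{\ln(1/\delta)},\,G\}}{\alpha\varepsilon\kappa^2},$$
*where $G=g+\sqrt{2\ln(100/\alpha)}$. The two sides agree up to a constant factor if $\alpha$ is fixed or $g^2\ge\ln(1/\alpha)$. They always agree up to a factor $O(\ln(1/\alpha))$.*

*Proof.* The upper bound is Theorem 3. For $g<32$, the lower bound follows from Lemma 8, since $\delta\le\varepsilon$.

For $g\ge32$, take $\ell=\min\{\frac14\ln(1/\delta),\ g^2/1024\}$, so that $1\le\ell\le N$. If $P<10^{-7}g\sqrt\ell/(\alpha\varepsilon\kappa^2)$, then
$$P\delta e^{2\ell}\le P\sqrt\delta\le\frac{10^{-7}g\sqrt\ell}{\kappa^2N}\le\frac{10^{-7}g}{\kappa^2\sqrt N}.$$
Thus (6) holds, and Theorem 9 gives a contradiction. ∎

## 4 Applications

### 4.1 Euclidean Balls

A $(\gamma,r)$-robust learner [5] receives points in the unit ball that a halfspace classifies correctly under all perturbations of norm $\gamma$. Its output must be correct under all perturbations of norm $r$ on all but an $\alpha$ fraction of the distribution.

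**Corollary 11.** *Fix $\alpha$. Let $\gamma\le1/24$, $N\ge1/\gamma^2$ and $0<r\le0.9\gamma$. For $\delta\le(\alpha\varepsilon/N)^2$, private $(\gamma,r)$-robust learning, whether proper or improper, has sample complexity*
$$\Theta\!\left(\frac{1+\min\{r\sqrt{N\ln(1/\delta)},\ r^2N\}}{\varepsilon\gamma^2}\right).$$
*For $r=0.9\gamma$, every learner needs $P=\Omega(\sqrt N/(\varepsilon\gamma))$ examples even if we assume only that $\delta\le10^{-5}/P$.*

*Proof.* Let $K$ be the ball of radius $r$, so that $r\sqrt{N-1}\le g\le r\sqrt N$. A robust learner, applied to the centers, is accurate for this shape at margin $\kappa=\gamma$. Condition (4) holds with $\zeta=0$, and Corollary 10 gives the lower bound.

Conversely, surround each input point by a ball of radius $r$ and scale by $1/2$. The resulting manifolds lie in the unit ball and have margin at least $\gamma/20$, so Theorem 3 gives the upper bound.

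For the last claim, use Theorem 9 with $\ell=1$ if $g\ge32$. Condition (6) holds because $g/(\gamma^2\sqrt N)\ge0.8/\gamma>e^2$. If $g<32$, then $\sqrt N/\gamma\le40/\gamma^2$ and Lemma 8 suffices. ∎

Privacy in [5] is defined by adding or removing an example. That notion implies ours with parameters $(2\varepsilon,(1+e^\varepsilon)\delta)$, and the privacy proofs of both our algorithms apply to it unchanged. The corollary therefore holds in their model up to constants. It also shows that robustness costs only a constant factor up to radius $r\approx1/\sqrt N$, and has a growing cost beyond it.

### 4.2 Ellipsoids and Polytopes

An ellipsoid with radii $R_1,\dots,R_D$ has width $g=\mathbb E(\sum_iR_i^2Z_i^2)^{1/2}=\Theta((\sum_iR_i^2)^{1/2})$. Under the assumptions of Corollary 10, a $D$-dimensional ball of radius $R$ therefore needs
$$\Theta\!\left(\frac{1+\min\{R\sqrt{D\ln(1/\delta)},\ R^2D\}}{\varepsilon\kappa^2}\right)$$
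examples at constant error. In contrast, the convex hull of the origin and $D\ge2$ orthogonal displacements of length $R$ has $g=\Theta(R\sqrt{\ln D})$. Two manifolds of equal dimension and radius can thus have exponentially different dependence on $D$.

### 4.3 Unknown Perturbation Sets

Algorithm 1 makes polynomially many oracle calls. We now show that this is impossible for general classes.

In the model of Montasser, Hanneke and Srebro [24], the learner receives labeled points, and the perturbation sets $U(x)$ are unknown. Given any classifier $f$ and any labeled point $(x,y)$, an *attack oracle* either returns a point $z\in U(x)$ with $f(z)\ne y$ or certifies that there is none. The robust error of $f$ is the probability that such a point exists.

Consider the $N$ classifiers $x\mapsto\operatorname{sign}x(j)$, where $x(j)$ is the $j$-th coordinate. Without privacy, they can be robustly learned to constant error with $O(\ln N)$ examples and $O(\ln^2N)$ calls [24, Theorem 1]. If $U$ is known, the exponential mechanism learns them with pure privacy from $O(\ln N/\varepsilon)$ examples. It can be simulated with $NP$ calls. For $\delta\le N^{-1/2}$ and polylogarithmic $P$, this exhaustive search is nearly optimal.

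**Theorem 12.** *Suppose a learner uses $P$ examples and at most $q$ calls, and is $(\varepsilon,\delta)$-private for every $U$ and every attack oracle. Suppose it attains robust error at most $\alpha$ with probability at least $9/10$ whenever some coordinate classifier has robust error zero. Then*
$$(q+1)\,P^2\ln^2(2P)=\Omega\big(\min\{N,\delta^{-2}\}\big).$$

*Proof.* Let $d=\lfloor\min\{N,\delta^{-2}\}\rfloor$, which we may assume is at least 500. Put
$$\sigma=1+\sqrt{2\ln(2P)},\qquad r=80P\sigma^2 .$$
It suffices to rule out $2600(q+1)r^2\le d$, so assume this inequality.

Draw $m=P$ points from (1) in the first $d$ coordinates. The data distribution is uniform on the examples $(yx_i,y)$ with $y=\pm1$. Call a coordinate $j\le d$ *valid* if $x_i(j)\ge1$ for all $i$. This occurs whenever $\mu(j)\ge\sigma$ and all $z_i(j)\ge1-\sigma$, which has probability at least $0.158\cdot\frac12>1/13$. Coordinates are independent, so a Chernoff bound gives at least $d/26$ valid coordinates with probability at least $0.99$.

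Let $U_0(x)$ consist of $x$ and the rational points within distance $r$ of $x$. Its oracle $O_0$ returns the first misclassified point, trying $x$ and then the rational points in a fixed order. For $j\ge1$, define
$$U_j(x)=\begin{cases}\{z\in U_0(x):x(j)z(j)>0\}&\text{if }|x(j)|\ge1,\\U_0(x)&\text{otherwise.}\end{cases}$$
Its oracle $O_j$ searches in the same order. If $j$ is valid, the $j$-th coordinate classifier has robust error zero for $U_j$.

On a given query, $O_j$ can differ from $O_0$ only if the point $z$ returned by $O_0$ has $|z(j)-x(j)|\ge1$. This holds for at most $r^2$ values of $j$.

Run the learner with $O_0$. Then make one more call, attacking its output $f$ on a fresh example. Suppose there are at least $d/26$ valid coordinates, and choose one of them, $j$, uniformly and independently of the run. With probability at least $1-26(q+1)r^2/d\ge0.99$, the oracle $O_j$ would have given the same $q+1$ answers. In a run with $O_j$, the last answer is a certificate with probability at least $0.9(1-\alpha)$. So in the run with $O_0$, it is a certificate with overall probability at least
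$$0.99\,\big(0.9(1-\alpha)-0.01\big)>3/4 .$$

The sets $A_y=\{x:f=y\text{ on }U_0(x)\}$ are at distance at least $2r$, since overlapping open balls share a rational point. Put $b(x)=(1-\operatorname{dist}(x,A_+)/(2r))_+$ and $\varphi(x)=b(x)-b(-x)$. This function is odd and $(1/r)$-Lipschitz, and
$$\frac1m\sum_i\mathbb E\varphi(x_i)\ge\frac1m\sum_i\big(\Pr[x_i\in A_+]+\Pr[-x_i\in A_-]-1\big)\ge\frac12 .$$
Apply Corollary 6 with $\nu=1/P$, $\Lambda\le1$ and $\delta\sqrt d\le1$. It gives
$$r/2\le(1+P\sigma^2)(\sqrt2+2+2e^2)\le38P\sigma^2,$$
which contradicts the choice of $r$. ∎

## 5 Discussion

We determined the number of examples needed to classify connected manifolds privately at a given margin. The shape matters only through its Gaussian width, and nonlinear classifiers give no asymptotic advantage at constant error. When $g^2\ge\ln(1/\delta)$, the optimal rate is attained by a soft margin solution with Gaussian noise, computed with polynomially many separation queries. For general classes, privacy can require exponentially many queries in the logarithm of the class size.

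Several questions remain. Our bounds can differ by a factor $O(\ln(1/\alpha))$ for narrow manifolds, and we have not given an efficient implementation of the pure privacy learner. Condition (4) excludes manifolds whose typical extent is much larger than the margin, including the limit $r\to\gamma$ for balls. Finally, the reflection argument uses connectedness. Theorem 3 also holds for finite sets of augmentations, but we do not know whether nonlinear classifiers can improve on it in that case.
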